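# Translation Invariant Error Estimates for ℓ¹-Minimization in Redundant Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear error estimates for ℓ¹-regularization are usually proved for signals with finitely many nonzero frame coefficients. Whatever the frame of $L^2(\mathbb R)$, this covers at most countably many translates of a nonzero signal. We ask whether a single frame can nevertheless give linear estimates for all translates and all injective forward operators. No Riesz basis and no synthesis prior can do so, but a redundant analysis prior can. For every $m\ge2$ we exhibit a wavelet frame with two piecewise constant generators in which every spline of degree $m$, with arbitrary real knots, is reconstructed at a linear rate. Among signals whose Fourier transform is nonzero almost everywhere, we then determine exactly those for which a suitable frame exists. For compactly supported signals the criterion is membership in the Sobolev space $H^2$.**

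***Index Terms*—ℓ¹-minimization, analysis prior, redundant frames, inverse problems, translation invariance, free-knot splines, linear error estimates.**

## I. Introduction

Consider the task of estimating a real signal $u_\star\in\mathcal U:=L^2(\mathbb R)$ from data $v_\delta$ with

$$\|\mathbf Ku_\star-v_\delta\|\le\delta ,\tag{I.1}$$

where $\mathbf K$ is a bounded linear operator into a Hilbert space $\mathcal V$. A frame $\mathcal D=\{\phi_\omega:\omega\in\Omega\}$ of $\mathcal U$ defines the analysis penalty $\mathrm R(u)=\sum_\omega|\langle\phi_\omega,u\rangle|$ and the two reconstruction methods

$$\text{minimize }\ \mathrm R(u)\ \text{ such that }\ \|\mathbf Ku-v_\delta\|\le\delta ,\tag{I.2}$$

$$\text{minimize }\ \|\mathbf Ku-v_\delta\|^2+\alpha\mathrm R(u).\tag{I.3}$$

Haltmeier [1] showed that both have error $O(\delta)$ if $u_\star$ is $\mathcal D$-sparse, that is, has finitely many nonzero coefficients, and if a source condition and a restricted injectivity condition hold. His motivation for redundancy is the practical success of translation invariant wavelets. This suggests asking whether the error estimate itself can be translation invariant.

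### A. Stable Signals and Their Translates

**Definition I.1.** A signal $u_\star$ with $\mathrm R(u_\star)<\infty$ is *stable* if for every bounded injective $\mathbf K$ there is a constant $c$ such that, for all $\delta>0$ and all data satisfying (I.1), every minimizer $u_\delta$ of (I.2) obeys $\|u_\delta-u_\star\|\le c\delta$.

Sparse signals in an orthonormal basis are stable by a theorem of Flemming and Gerth [3]. However, the $\mathcal D$-sparse signals of any frame form a space of at most countable dimension. The translates $g_t:=g(\cdot-t)$ of a nonzero $g\in\mathcal U$ are linearly independent, as one sees by Fourier transform. Hence all but countably many of them are not sparse, and the following question is out of reach of arguments based on sparsity.

*For which $g$ is there a frame in which every translate $g_t$, $t\in\mathbb R$, is stable?*

### B. Main Results

1) With a Riesz basis, or with the synthesis prior of any frame, at most countably many translates of a nonzero signal are stable. At each of the others, convergence can be arbitrarily slow (Proposition II.1 and Corollary II.2).

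2) For each $m\ge2$ there is a dyadic wavelet frame with two compactly supported generators in which all splines of degree $m$ are stable. No condition is imposed on the positions of the knots, their distances, or the signs of the jumps (Theorem III.2).

3) If all translates of $g\neq0$ are stable in some frame, then $g\in H^2(\mathbb R)$, and the translates over some interval do not span all the others. If $\hat g\ne0$ almost everywhere, these two conditions are also sufficient (Theorem III.4).

Thus a suitable frame exists for a quadratic B-spline and for every smooth compactly supported pulse. None exists for the hat function, which is too rough, or for the Gaussian, which is too smooth.

### C. Relations to Prior Work

Linear rates in orthonormal bases are characterized in [2], [3]. For non-sparse signals, the theory for bases yields sublinear rates [9], [10]. Sufficient conditions for analysis penalties are given in [1], [4], [5], and finite dimensional characterizations in [6], [7]. Proposition II.1 is an infinite dimensional relative of the sharp minimum criterion in [7]. That the vanishing coefficients matter more than the others is the viewpoint of the cosparse model [8]. To our knowledge, none of these works provides an ill-posed problem and a frame with linear rates along a full translation orbit.

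The loss caused by off-grid positions is known as basis mismatch [11]. The established remedy replaces the frame by a continuum of atoms and minimizes the total variation of a measure [12], [13], [14]. We keep a countable frame and the programs (I.2), (I.3) unchanged.

We borrow the use of strict dual certificates from [1], [2], and the idea of a certificate that falls off quadratically at a spike from [12]. The treatment of general injective operators through the density of $\operatorname{Ran}\mathbf K^T$ follows [3]. Prescribing frame elements through their correlations with $g$ is in the spirit of vaguelettes [15]. The main new ingredient is Lemma III.1, in which two wavelet families cancel across scales.

## II. Notation and Preliminaries

We put $\operatorname{Sign}(y)=\{y/|y|\}$ for $y\neq0$ and $\operatorname{Sign}(0)=[-1,1]$. Then

$$|y+z|-|y|\ge sz+(1-|s|)|z|\qquad\text{for } s\in\operatorname{Sign}(y).\tag{II.1}$$

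Frames are countable families and may contain repeated elements. The letters $c,C$ denote positive constants that may change from line to line.

### A. A Criterion for Stability

In this subsection $\mathrm R:\mathcal U\to[0,\infty]$ is any convex, absolutely homogeneous, lower semicontinuous functional with $\mathrm R\ge c\|\cdot\|$. Let $X=\{\mathrm R<\infty\}$, fix $0\ne u_\star\in X$, and let $\mathrm R'(h)$ be the one-sided derivative at $u_\star$ in the direction $h\in X$. It is finite and sublinear, it is at most $\mathrm R(u_\star+h)-\mathrm R(u_\star)$, and $\mathrm R'(h+su_\star)=\mathrm R'(h)+s\mathrm R(u_\star)$ for real $s$.

**Proposition II.1.** *The following are equivalent.*

1) *$u_\star$ is stable.*
2) *No weakly null sequence of unit vectors $h_i\in X$ satisfies $\limsup\mathrm R'(h_i)\le0$.*
3) *For every bounded injective $\mathbf K$ there are $c,C>0$ with*
$$c\|h\|\le\mathrm R(u_\star+h)-\mathrm R(u_\star)+C\|\mathbf Kh\|\qquad(h\in X).\tag{II.2}$$

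*If they hold, then (I.3) with $\alpha$ proportional to $\delta$ also has error $O(\delta)$. If they fail, then for every positive function $\varphi$ with $\varphi(0+)=0$ there is a compact injective $\mathbf K$ for which the error of (I.2) is not $O(\varphi(\delta))$.*

*Proof:* Assume 3). For a minimizer $u_\star+h$ of (I.2), the right side of (II.2) is at most $2C\delta$, which gives 1). For a minimizer of (I.3) with residual norm $r$, it is at most
$$(\delta^2-r^2)/\alpha+C(r+\delta)\le\delta^2/\alpha+C\delta+C^2\alpha/4 .$$

Assume 2). We claim that $\mathrm R'\ge-C_1\|\cdot\|$ for some $C_1$. This is clear if $\dim X<\infty$. Otherwise take orthonormal $o_i\in X$. Were the claim false, there would be $z_i\in X$ with $\|z_i\|\to0$ and $\mathrm R'(z_i)\le-\mathrm R'(o_i)$, and the normalized vectors $o_i+z_i$ would contradict 2). Next, a bounded sequence with $\mathbf Kh_i\to0$ is weakly null. So there is $\varepsilon>0$ such that unit vectors $h\in X$ with $\|\mathbf Kh\|\le\varepsilon$ satisfy $\mathrm R'(h)\ge\varepsilon$. Together these facts give $\mathrm R'(h)+(1+C_1/\varepsilon)\|\mathbf Kh\|\ge\varepsilon\|h\|$, hence 3).

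Finally, let $(h_i)$ violate 2). After subtracting small multiples of $u_\star$ and normalizing, we have $\mathrm R'(h_i)<0$. After passing to a subsequence, there are orthonormal $o_i$ with $\sum\|h_i-o_i\|<1$, and thus an isomorphism $\mathbf A$ of $\mathcal U$ with $\mathbf Ao_i=h_i$. Choose $s_i>0$ such that $u_i=u_\star+s_ih_i$ has $\mathrm R(u_i)<\mathrm R(u_\star)$. The closed set $\{\mathrm R\le\mathrm R(u_i)\}$ has distance $\varepsilon_i>0$ from $u_\star$. Choose $\delta_i\to0$ with $i\varphi(\delta_i)\le\varepsilon_i$.

Let $\mathbf\Lambda$ be compact, injective and diagonal in an orthonormal basis containing the $o_i$, with $s_i\|\mathbf\Lambda o_i\|\le\delta_i$. For $\mathbf K=\mathbf\Lambda\mathbf A^{-1}$, $\delta=\delta_i$ and $v_\delta=\mathbf Ku_\star$, the point $u_i$ is feasible in (I.2). Minimizers exist by weak compactness, and each has error at least $i\varphi(\delta_i)$. The choice $\varphi(\delta)=\delta$ shows that 1) fails. ■

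**Corollary II.2.** *Let $\{\psi_\omega\}$ be a frame, with synthesis penalty $\mathrm R(u)=\min\{\|x\|_1:\sum x_\omega\psi_\omega=u\}$. Then every stable signal is a finite combination of the $\psi_\omega$, so at most countably many translates of a nonzero signal are stable. The last conclusion also holds for the analysis penalty of a Riesz basis.*

*Proof:* The $\ell^1$-ball is weakly compact in $\ell^2$, so the minimum is attained when finite, and Proposition II.1 applies. At a stable $u_\star\ne0$, the bound $\mathrm R'\ge-C_1\|\cdot\|$ and the Hahn–Banach theorem give $\eta\in\mathcal U$ with $\langle\eta,\cdot\rangle\le\mathrm R'\le\mathrm R$ on $X$. Hence $|\langle\eta,\psi_\omega\rangle|\le1$ and $\langle\eta,u_\star\rangle=\mathrm R(u_\star)$. The square summable sequence $\langle\eta,\psi_\omega\rangle$ therefore has modulus one on the support of a minimal $x$, which must be finite. The analysis penalty of a Riesz basis is the synthesis penalty of its dual basis. ■

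### B. B-Splines

Fix an integer $m\ge2$ and put $n=m+2$. Let $B\in C^m$ be the cardinal B-spline of degree $m+1$ with support $[0,n]$. For $j\ge0$ and $k\in\mathbb Z$ set
$$B_{j,k}=B(2^j\cdot-k),\qquad x_{j,k}=2^{-j}(k+n/2),\qquad d_{j,k}(t)=2^j|x_{j,k}-t| .$$
Let $\mathcal S$ be the linear span of all $B_{j,k}$. We use the following standard facts [16, Ch. 5].

First, $B_{j,k}=2^{1-n}\sum_{l=0}^n\binom nlB_{j+1,2k+l}$. We call the indices on the right the *children* of $(j,k)$. Since $n/2\le m$, they satisfy
$$|d_{j+1,2k+l}(t)-2d_{j,k}(t)|\le m.\tag{II.3}$$

Second, there are linear functionals $\lambda_{j,k}$ on continuous functions that are biorthogonal to the B-splines of level $j$ and satisfy $|\lambda_{j,k}(f)|\le C\sup_{\operatorname{supp}B_{j,k}}|f|$, with $C$ depending only on $m$. The operator $Q_jf=\sum_k\lambda_{j,k}(f)B_{j,k}$ reproduces polynomials of degree at most $m+1$ and splines of level at most $j$. Moreover,
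$$\lambda_{j,k}(1)=1,\qquad\lambda_{j,k}\big((\cdot-y)^2\big)=(x_{j,k}-y)^2-4^{-j}n/12.\tag{II.4}$$

Let $\sigma:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\sigma(0+)=0$, $\sigma(1)=1$, and $\sigma(\tau)/\sqrt\tau$ nonincreasing. Define the weights $w_j=2^{-jm}\sigma(2^{-j})$ and $\tilde w_j=w_j-4w_{j+1}$. Because $m\ge2$,
$$4\le\frac{w_j}{w_{j+1}}\le2^{m+1},\qquad0\le\tilde w_j\le w_j,\qquad\sum_{i\ge j}4^{i-j}\tilde w_i=w_j.\tag{II.5}$$
Let $\mathcal C$ be the Banach space of $f\in C^m(\mathbb R)$ with finite norm
$$\|f\|_{\mathcal C}=\max_{p\le m}\|f^{(p)}\|_\infty+\sup_{0<|x-y|\le1}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{\sigma(|x-y|)} .$$
For a linear functional $\mu$ on $\mathcal S$ put $\|\mu\|_*=\sup\{\mu(f):f\in\mathcal S,\ \|f\|_{\mathcal C}\le1\}$. We call $\mu$ *summable* if $\sum_{j,k}w_j|\mu(B_{j,k})|<\infty$.

Given a finite set $T\subset\mathbb R$, an index $(j,k)$ is *near* if $d_{j,k}(t)\le5m$ for some $t\in T$, and *far* otherwise. By (II.3), children of far indices are far.

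**Lemma II.3.**

1) *There is a bounded linear map $y:\mathcal C\to\ell^\infty$ with $f=\sum_{j,k}y_{j,k}(f)\,w_jB_{j,k}$. We denote its norm by $C_0$.*
2) *For each finite $T$ there are $C>0$ and finitely many $f_l\in\mathcal S$ such that every summable $\mu$ satisfies*
$$\|\mu\|_*\le C\sum_{\rm far}w_j|\mu(B_{j,k})|+\sum_l|\mu(f_l)| .$$

*Proof:* Let $f\in\mathcal C$ vanish on $T$ together with its first $m$ derivatives. Put $q_{-1}=0$ and $q_j=\sum_{k:\,(j,k)\text{ far}}\lambda_{j,k}(f)B_{j,k}$. By Taylor's formula, both $\|f-Q_jf\|_\infty$ and the near coefficients $|\lambda_{j,k}(f)|$ are at most $Cw_j\|f\|_{\mathcal C}$. Thus $\|f-q_j\|_\infty\le Cw_j\|f\|_{\mathcal C}$. It follows that $q_j-q_{j-1}$ is a combination of far B-splines of level $j$ with coefficients bounded by $Cw_j\|f\|_{\mathcal C}$. For $T=\emptyset$ this proves Item 1.

If also $f\in\mathcal S$, then $f=Q_jf$ for large $j$, so $|\mu(f-q_j)|\le C\|f\|_{\mathcal C}\sum_kw_j|\mu(B_{j,k})|\to0$. Hence $|\mu(f)|\le C\|f\|_{\mathcal C}\sum_{\rm far}w_j|\mu(B_{j,k})|$. For general $f\in\mathcal S$, apply this to $f-\sum_{t\in T,\,p\le m}f^{(p)}(t)f_{t,p}$. Here $f_{t,p}\in\mathcal S$ is a fixed function equal to $(x-t)^p/p!$ around $t$ and to zero around the other points of $T$. ■

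## III. Translation Invariant ℓ¹-Analysis Regularization

### A. A Dual Certificate for Point Masses

Define
$$\rho_{j,k}=\sum_l(m^2-l^2)_+B_{j,k+l},\qquad D_{j,k}=\rho_{j,k+1}-\rho_{j,k}=\sum_{l=1-m}^m(2l-1)B_{j,k+l}.$$
The bump $\rho_{j,k}$ is exactly a parabola around its maximum. This lets us construct a certificate that has entries of modulus one at every scale and still sums to a single spline.

**Lemma III.1.** *There is $\kappa_m\in(0,1/3]$ with the following property. Let $0<\kappa\le\kappa_m$ and $\mu_\star(f)=\sum_{t\in T}a_tf(t)$, with $T$ finite and $a_t\ne0$. Then there are $\xi_{j,k}\in\operatorname{Sign}\mu_\star(B_{j,k})$, $\zeta_{j,k}\in\operatorname{Sign}\mu_\star(D_{j,k})$ and $\eta\in\mathcal S$ such that:*

1) *$|\xi_{j,k}|\le1-3\kappa$ at far indices.*
2) *For every summable $\mu$,*
$$\sum_{j,k}\big(w_j\xi_{j,k}\,\mu(B_{j,k})+\kappa\tilde w_j\zeta_{j,k}\,\mu(D_{j,k})\big)=\mu(\eta).$$
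3) *For $\mu_\star(f)=f(t)$, each $\xi_{j,k}$ and each $\zeta_{j,k}$ is, as a function of $t$, a locally uniform limit of step functions.*

*Proof:* In Steps 1–3 we take $T=\{t\}$. All constants there depend only on $m$.

*Step 1: The signs $\zeta^t$.* Let $t_j=x_{j,k_j}$ be the center of level $j$ nearest to $t$, with ties resolved to the right. We have $\rho_{j,k}(t)=\rho(d_{j,k}(t))$ for an even function $\rho$ supported in $[-3m/2,3m/2]$. With $\beta$ the centered B-spline of degree $m$, which is even and unimodal,
$$\rho'(x)=-\sum_{l=0}^{m-1}(2l+1)\big(\beta(x-l-\tfrac12)-\beta(x+l+\tfrac12)\big)\le0\qquad(x\ge0).$$
So $k\mapsto\rho_{j,k}(t)$ is nondecreasing up to $k_j$ and nonincreasing afterwards. Put $\zeta^t_{j,k}=1$ for $k_j-3m\le k<k_j$, $\zeta^t_{j,k}=-1$ for $k_j\le k<k_j+3m$, and $\zeta^t_{j,k}=0$ otherwise. Then $\zeta^t_{j,k}\in\operatorname{Sign}D_{j,k}(t)$, and
$$\Theta_j:=\sum_k\zeta^t_{j,k}D_{j,k}=2\rho_{j,k_j}-\rho_{j,k_j-3m}-\rho_{j,k_j+3m}.$$
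By (II.4),
$$P_j:=\sum_l2(l^2-m^2)B_{j,k_j+l}=2\cdot4^j(\cdot-t_j)^2+n/6-2m^2 .$$
Comparing coefficients shows that $\Psi_j:=\Theta_j+P_j$ satisfies
$$(l^2-m^2)_+\le\lambda_{j,k_j+l}(\Psi_j)\le2(l^2-m^2)_+.\tag{III.1}$$
In particular, $\Psi_j(x)=0$ for $|x-t|\le2^{-j-1}$.

*Step 2: Summation over scales.* Put
$$F_j=\sum_{i=0}^j\tilde w_i\Psi_i+\sum_{i>j}\tilde w_iP_i .$$
By (II.5), the second sum converges to a quadratic polynomial. So $F_j$ is a spline of level $j$, and $F_j-F_{j-1}=\tilde w_j\Theta_j$. Writing $d=d_{j,k}(t)$, we claim that
$$\lambda_{j,k}(F_j)\ge w_j\ \text{ if }d\ge2m,\qquad|\lambda_{j,k}(F_j)|\le Cw_j\ \text{ if }d\le5m.\tag{III.2}$$

Let $d\ge2m$. Refinement preserves nonnegative coefficients, so (III.1) gives $\lambda_{j,k}(\Psi_i)\ge0$ for $i<j$ and $\lambda_{j,k}(\Psi_j)\ge1$. For $i>j$, (II.4) gives
$$\lambda_{j,k}(P_i)\ge4^{i-j}\big(2(d-\tfrac14)^2-n/6-m^2/2\big)\ge4^{i-j}.$$
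The first claim now follows from (II.5).

Let $d\le5m$. Then $B_{j,k}$ is supported in $|x-t|\le6m2^{-j}$. On this interval the terms of $F_j$ with $2^{j-i}\ge12m$ vanish, and each remaining $\Psi_i$ or $P_i$ is bounded in modulus by $C4^{i-j}$. The second claim follows, again from (II.5).

*Step 3: Truncation.* Split $F_j-w_j=r_j+p_j$ into the near part $r_j$ and the far part $p_j$ of its B-spline expansion at level $j$. For $j\ge1$ let $c_{j,k}=\lambda_{j,k}(p_j-p_{j-1})$, so that
$$c_{j,k}=w_{j-1}-w_j+\lambda_{j,k}\big(\tilde w_j\Theta_j+r_{j-1}-r_j\big).\tag{III.3}$$
By (II.3), the last term vanishes if $d_{j,k}(t)>11m$.

At near indices $c_{j,k}=0$, because children of far indices are far. At a far index, $\Theta_j$ and $r_j$ have coefficient zero. By (II.3), all parents of such an index have $d>2m$, so (III.2) gives $0\le\lambda_{j,k}(r_{j-1})\le Cw_{j-1}$. Consequently
$$3w_j\le c_{j,k}\le w_j/\kappa_m\qquad\text{at far indices},\tag{III.4}$$
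for a suitable $\kappa_m\in(0,1/3]$.

*Step 4: Localization.* Now let $T$ be general. Let $J\ge0$ be minimal such that the intervals $I_t=\{|x-t|\le12m2^{-J}\}$, $t\in T$, are disjoint. Let $\chi_t$ be the sum of the $B_{J,k}$ with $d_{J,k}(t)\le11m$. For $j>J$ we have $0\le\lambda_{j,k}(\chi_t)\le1$, with value one if $d_{j,k}(t)\le11m$. Using the quantities of Steps 1–3 for the point $t$, set
$$\xi^t_{j,k}=\lambda_{j,k}(\chi_t)\,(1-\kappa c_{j,k}/w_j)\qquad(j>J).$$
This equals one at indices near $t$, and lies in $[0,1-3\kappa]$ at all others by (III.4). From (III.3),
$$\sum_k\big(w_j\xi^t_{j,k}B_{j,k}+\kappa\tilde w_j\zeta^t_{j,k}D_{j,k}\big)=\big(w_j-\kappa(w_{j-1}-w_j)\big)\chi_t+\kappa(r_j-r_{j-1}).\tag{III.5}$$

For $j>J$ put $\xi=\sum_t\operatorname{sign}(a_t)\xi^t$ and $\zeta=\sum_t\operatorname{sign}(a_t)\zeta^t$. If $\xi^t_{j,k}\neq0$, then $B_{j,k}$ is supported in $I_t$, and likewise for $\zeta^t_{j,k}$ and $D_{j,k}$. So at most one $t$ contributes to each entry. For $j\le J$ take the signs of $\mu_\star(B_{j,k})$ and $\mu_\star(D_{j,k})$, with $\operatorname{sign}0=0$. Only finitely many of these are nonzero. The sign conditions and Item 1 follow.

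For summable $\mu$, the series in Item 2 converges absolutely, and $\mu(r_j)\to0$ by (III.2). Hence (III.5), summed over $j>J$, leaves only $-\kappa r_J$ and a multiple of $\chi_t$. This proves Item 2.

For a single point we have $J=0$. The indices $k_i$, the property of being near, the coefficients of $\chi_t$ and the signs at level zero are step functions of $t$. The series defining $\lambda_{j,k}(F_j)$ converges locally uniformly in $t$. This proves Item 3. ■

### B. Main Error Estimates

By a *free-knot spline of degree $m$* we mean a compactly supported function whose distributional derivative of order $m+1$ is a finite combination of point masses. This class is dense in $\mathcal U$ and invariant under all translations and dilations. Define
$$\psi_1=\sum_{l=0}^{m+1}(-1)^l\binom{m+1}l\mathbf 1_{[l,l+1)},\qquad\psi_2=\gamma\sum_{l=1-m}^m(2l-1)\,\psi_1(\cdot-l),$$
$$\mathcal W=\{\mathbf 1_{[k,k+1)}:k\in\mathbb Z\}\cup\{2^{j/2}\psi_i(2^j\cdot-k):i=1,2,\ j\ge0,\ k\in\mathbb Z\}.$$

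**Theorem III.2.** *Let $m\ge2$ and $0<\gamma\le(1-2^{3/2-m})\kappa_m$. Then $\mathcal W$ is a frame of $\mathcal U$ in which every free-knot spline $u_\star$ of degree $m$ is stable. Moreover, for every bounded injective $\mathbf K$, the minimizers $u$ of (I.2), and of (I.3) with $\alpha$ proportional to $\delta$, satisfy $\mathrm R(u-u_\star)\le c\delta$ with $c$ independent of $\delta$ and $v_\delta$.*

For a general signal $0\ne g\in\mathcal U$, write $(\mathbf G\phi)(t)=\langle\phi,g_t\rangle$.

**Assumption III.3.**

1) *$g\in H^2(\mathbb R)$.*
2) *For some $\phi\in\mathcal U$, the function $\mathbf G\phi$ vanishes on an interval of positive length but not identically.*

**Theorem III.4.** *Let $0\ne g\in\mathcal U$.*

1) *If all translates of $g$ are stable in some frame, then Assumption III.3 holds.*
2) *If Assumption III.3 holds and $\hat g\ne0$ almost everywhere, then there is a frame in which all translates of $g$ are stable. The ratio of its frame bounds can be taken arbitrarily close to one.*

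By Item 1, no frame at all has the property of Theorem III.2 for $m=0$ or $m=1$.

**Corollary III.5.** *Suppose that $g\neq0$ has compact support or, more generally, that $\int(1+z^2)^{-1}\log|\hat g(z)|\,dz>-\infty$. Then all translates of $g$ are stable in some frame if and only if $g\in H^2(\mathbb R)$. If instead $\hat g$ decays exponentially, there is no such frame.*

*Proof:* The integral condition implies $\hat g\neq0$ almost everywhere. By the Paley–Wiener theorem [20, Thm. XII], it holds exactly when $|\hat g|$ is the Fourier modulus of a function supported in $[0,\infty)$, which can be taken real since $|\hat g|$ is even. As $\mathbf G\mathcal U$ depends only on $|\hat g|$, we may assume that $g$ is this function. Then $\phi=g\mathbf 1_{[0,A]}$ with large $A$ satisfies Item 2 of Assumption III.3. If $\hat g$ decays exponentially, every $\mathbf G\phi$ is real analytic, and that item fails. ■

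### C. Proof of Theorem III.2

**Lemma III.6.** *$\mathcal W$ is a frame for every $\gamma\ge0$.*

*Proof:* Let $s_j(k)=2^{j/2}\int_{k2^{-j}}^{(k+1)2^{-j}}u$, let $(Ss)(k)=s(k+1)$, and put $\Delta=1-S$. The $\psi_1$-coefficients of $u$ at level $j$ are $\Delta^{m+1}s_j$, and the $\psi_2$-coefficients arise from them by a finite filter. So it suffices to show that $E_p:=\|s_0\|^2+\sum_j\|\Delta^ps_j\|^2$ is comparable to $\|u\|^2$ for every $p\ge1$.

For $j\geq1$, the numbers $2^{-1/2}\Delta s_j(2k)$ are the Haar wavelet coefficients of $u$ at one scale. Let $b_j$ be their $\ell^2$-norm. Then $\|u\|^2=\|s_0\|^2+\sum b_j^2\le E_1$. Haar reconstruction gives $\|\Delta s_j\|\le2^{-1/2}\|\Delta s_{j-1}\|+2b_j$, hence $E_1\le C\|u\|^2$. Clearly $E_{p+1}\le4E_p$. Conversely,
$$\Delta^ps_{j-1}(k)=2^{-1/2}\big((1+S)^{p+1}\Delta^ps_j\big)(2k),$$
and both $(1+S)^{p+1}-2^{p+1}$ and $(1+S)^{p+1}-2^{p+1}S$ are divisible by $\Delta$. Therefore $\|\Delta^ps_j\|\le2^{-p}\|\Delta^ps_{j-1}\|+C\|\Delta^{p+1}s_j\|$, which implies $E_p\le CE_{p+1}$. ■

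Now take $\sigma(\tau)=\sqrt\tau$ and $\kappa=\gamma/(1-2^{3/2-m})$. Since $\psi_1=B^{(m+1)}$, the wavelets in $\mathcal W$ are $w_jB_{j,k}^{(m+1)}$ and $\kappa\tilde w_jD_{j,k}^{(m+1)}$. For $h\in\mathcal U$ put $\mu_h(f)=\langle f^{(m+1)},h\rangle$ and $\mathrm I(h)=\sum_k|\int_k^{k+1}h|$. Then
$$\mathrm R(h)=\mathrm I(h)+\sum_{j,k}\big(w_j|\mu_h(B_{j,k})|+\kappa\tilde w_j|\mu_h(D_{j,k})|\big).$$

Finite sums $f=\sum\pm w_jB_{j,k}$ over distinct indices are uniformly bounded in $\mathcal C$. Indeed, level $j$ contributes at most $C2^{-j/2}$ to the first $m+1$ sup norms, and at most $C\min(2^{-j/2},2^{j/2}|x-y|)$ to $|f^{(m)}(x)-f^{(m)}(y)|$. Hence
$$\mathrm R(h)\le\mathrm I(h)+C\|\mu_h\|_*.\tag{III.6}$$

For a free-knot spline $u_\star$, integration by parts shows that $\mu_\star=\mu_{u_\star}$ has the form required in Lemma III.1. In particular $\mathrm R(u_\star)<\infty$. Let $\mathrm R(h)<\infty$, so that $\mu_h$ is summable. We apply (II.1) to each coefficient, with the signs of Lemma III.1 for the wavelets. This gives
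$$\mathrm R(u_\star+h)-\mathrm R(u_\star)\ge\mathrm I(h)+3\kappa\sum_{\rm far}w_j|\mu_h(B_{j,k})|+\mu_h(\eta)-2\sum_{k\in E}\Big|\int_k^{k+1}h\Big|,$$
where $E$ is the finite set of $k$ with $\int_k^{k+1}u_\star\ne0$. By Lemma II.3 and (III.6), there are finitely many $\eta_l\in\mathcal U$, independent of $h$, with
$$c\,\mathrm R(h)\le\mathrm R(u_\star+h)-\mathrm R(u_\star)+\sum_l|\langle\eta_l,h\rangle| .$$

If $\mathbf K$ is injective, then $\operatorname{Ran}\mathbf K^T$ is dense. For every $\varepsilon>0$, the last sum is therefore at most $\varepsilon\|h\|+C_\varepsilon\|\mathbf Kh\|$. Since $\|h\|\le C\,\mathrm R(h)$ by Lemma III.6, we obtain (II.2) with $\mathrm R(h)$ in place of $\|h\|$. The first paragraph of the proof of Proposition II.1 completes the argument. ■

**Remark III.7.** The second generator is essential: for $\gamma=0$, no nonzero free-knot spline of degree $m$ is stable. At a knot $t$ take $h_\tau(x)=\operatorname{sign}(a_t)(t+\tau-x)^m\mathbf 1_{[t,t+\tau]}(x)/m!$. Then $\operatorname{sign}(a_t)\mu_{h_\tau}(B_{j,k})$ is the Taylor remainder of $B_{j,k}$ from $t$ to $t+\tau$. These remainders sum to zero over $k$, and they are nonnegative whenever $B_{j,k}(t)=0$. So for small $\tau$, each level $j>J$ contributes zero to $\mathrm R'(h_\tau)$. The finitely many other terms are $o(\|h_\tau\|)$, and $h_\tau/\|h_\tau\|$ is weakly null as $\tau\to0$.

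### D. Proof of Item 1 in Theorem III.4

Suppose that all $g_t$ are stable. Let $\mathbf K$ be convolution with a Gaussian. Then $\mathbf K$ is injective, and $t\mapsto\mathbf Kg_t$ has bounded first and second derivatives. The function $r(t)=\mathrm R(g_t)$ is finite and lower semicontinuous. By (II.2) with $h=g_s-g_t$, each $t$ belongs to one of the closed sets
$$\{t:r(t)\le r(s)+N|s-t|\text{ for all }s\},\qquad N\in\mathbb N .$$
By Baire's theorem one of them contains an interval $[t_1,t_2]$ of positive length, on which $r$ is then continuous. For large $A$, the function $r(s)+A(s-t_1)(t_2-s)$ attains its maximum over this interval at an interior point $t$. Thus $r(t+\tau)+r(t-\tau)-2r(t)\le2A\tau^2$ for small $\tau$.

Apply (II.2) at $g_t$ with $h=\frac12(g_{t+\tau}+g_{t-\tau})-g_t$. By convexity its right side is $O(\tau^2)$. Hence $\|(1-\cos\tau z)\hat g(z)\|_{L^2}=O(\tau^2)$, and Fatou's lemma gives $g\in H^2$.

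Suppose now that Item 2 of Assumption III.3 fails. Then each continuous function $\mathbf G\phi_\omega$ either vanishes identically or has a nowhere dense zero set. Choose $t$ outside all zero sets of the second kind. Every $\phi_\omega$ orthogonal to $g_t$ is then orthogonal to all translates. By dominated convergence, the derivative $\mathrm R'$ at $g_t$ is linear on the span of the translates. This span is infinite dimensional, so $\mathrm R'$ vanishes on an orthonormal sequence. That contradicts Proposition II.1. ■

### E. Proof of Item 2 in Theorem III.4

We would like frame elements $\phi$ for which $\mathbf G\phi$ is one of the splines in Lemma III.1. Such elements need not exist, so we construct substitutes with the right zeros and signs.

Take $m=2$ and $\kappa=\kappa_2$. Let $\sigma(\tau)$ be the multiple of
$$\sup_{s>0}\|g''_s-g''\|\min(1,\sqrt{\tau/s})$$
with $\sigma(1)=1$. It has the properties required in Section II-B, and $\mathbf G:\mathcal U\to\mathcal C$ is bounded.

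Let $\mathcal C_0$ be the closure of $\mathcal S$ in $\mathcal C$. Since $\sigma(\tau)\ge\sqrt\tau$ for $\tau\le1$, mollification and spline approximation show that $\mathcal C_0$ is also the closure of $C_c^\infty$. Thus $H^4(\mathbb R)$ embeds into $\mathcal C_0$. If $\hat\phi$ is bounded with compact support, then $\mathbf G\phi\in H^4$. By density, $\mathbf G\mathcal U\subset\mathcal C_0$.

Let $2L$ be the length of a compact interval as in Assumption III.3. For $E\subset\mathbb R$ put $V_E=\{f\in\mathbf G\mathcal U:f|_E=0\}$. We use the following classical result [17, Ch. 4], [18]; compare [19, Sec. 2].

*Krein's alternative.* Let $W$ be even, integrable and positive almost everywhere, and let $b>0$. If the closed span of $\{e^{itz}:|t|\le b\}$ in $L^2(W(z)\,dz)$ is a proper subspace, then each of its elements agrees almost everywhere with an entire function of exponential type at most $b$.

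**Lemma III.8.** *Let $E$ be a compact interval of length in $(0,2L]$, and let $f\in\mathcal S+C_c^\infty$ vanish in a neighborhood of $E$. Then $f$ lies in the closure of $V_E$ in $\mathcal C$. In particular, $\mathbf G\mathcal U$ is dense in $\mathcal C_0$.*

*Proof:* After mollifying and translating, $f\in C_c^\infty$ and $E=[-b,b]$. Let $\mu\in\mathcal C_0^*$ annihilate $V_E$. It defines a distribution in $H^{-4}$. The element $h\in\mathcal U$ with $\langle\phi,h\rangle=\mu(\mathbf G\phi)$ satisfies $\hat h=\hat g\hat\mu$. It is orthogonal to every $\phi$ with $\mathbf G\phi|_E=0$, so it lies in the closed span of $\{g_t:t\in E\}$. This span is proper by Assumption III.3.

Krein's alternative with $W=|\hat g|^2$ shows that $\hat\mu$ is entire of exponential type at most $b$. Since $(1+|z|)^{-4}\hat\mu\in L^2$, the Paley–Wiener theorem gives $\operatorname{supp}\mu\subset E$. Hence $\mu(f)=0$, and the Hahn–Banach theorem proves the first claim. For the second, choose $E$ away from $\operatorname{supp}f$. ■

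**Lemma III.9.** *Let $f\in\mathcal S$, and let $s$ be a locally uniform limit of step functions with $s(t)\in\operatorname{Sign}f(t)$. Let $E$ be empty or a compact interval of length at most $L$ disjoint from $\operatorname{supp}f$. For every $\varepsilon>0$ there are $\phi_1,\dots,\phi_N\in\mathcal U$ such that:*

1) *$\|\mathbf G\phi_\nu-f\|_{\mathcal C}\le\varepsilon$ and $\mathbf G\phi_\nu|_E=0$ for all $\nu$.*
2) *For each $|t|\le1/\varepsilon$ there are $s_\nu\in\operatorname{Sign}\mathbf G\phi_\nu(t)$ with $|s(t)-N^{-1}\sum_\nu s_\nu|\le\varepsilon$.*

*Proof:* Divide $I=[-1/\varepsilon,1/\varepsilon]$ by a finite set $\Pi$, containing the endpoints, into open cells on which $\operatorname{sign}f$ is constant and $s$ oscillates by at most $\varepsilon/2$. Fix $N\ge6/\varepsilon$. Assign to each cell $N$ signs $\pm1$ whose mean is within $\varepsilon/2+1/N$ of $s$ there. Where $f\ne0$, take them all equal to $\operatorname{sign}f$.

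Let $Z_\nu$ be a polynomial that has the $\nu$-th sign on each cell, a simple or double zero at each point of $\Pi$, and no other zeros. On $I$ we have $fZ_\nu\ge0$ and $|Z_\nu|\ge c\operatorname{dist}(\cdot,\Pi)^2$.

Choose compact intervals $E\subset E_1\subset\dots\subset E_{N+1}$, each in the interior of the next, all disjoint from $\operatorname{supp}f$ and of length at most $2L$. If $E$ is empty, take them all empty. Let $\chi_\nu\in C_c^\infty$ vanish near $E_\nu$ and equal one on $I\setminus E_{\nu+1}$. For small $\theta>0$, the function $f_\nu=f+\theta\chi_\nu Z_\nu$ is within $\varepsilon/2$ of $f$ in $\mathcal C$.

By Lemma III.8, we can find $\mathbf G\phi_\nu\in V_{E_\nu}$ with $e=\mathbf G\phi_\nu-f_\nu$ arbitrarily small in $\mathcal C$. We may also require $e=e'=0$ on $\Pi$. Indeed, a continuous linear map of finite rank has the same range on $V_{E_\nu}$ as on its closure, so a fixed right inverse corrects the approximants. Then $|e|\le\|e\|_{\mathcal C}\operatorname{dist}(\cdot,\Pi)^2$. For small $e$, Item 1 holds, and $\mathbf G\phi_\nu$ has the sign of $Z_\nu$ on $I\setminus(\Pi\cup E_{\nu+1})$.

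For $t$ in a cell, the $\nu$-th sign thus belongs to $\operatorname{Sign}\mathbf G\phi_\nu(t)$ unless $t\in E_{\nu+1}\setminus E_\nu$. This happens for at most one $\nu$, so Item 2 holds with error at most $\varepsilon/2+3/N$. For $t\in\Pi$ we have $\mathbf G\phi_\nu(t)=f(t)$ and take $s_\nu=s(t)$. ■

*Step 1: The main part of the frame.* Let $\xi_{j,k}(t)$ and $\zeta_{j,k}(t)$ be as in Item 3 of Lemma III.1. Put $\pi_i=2^{-|i|}/6$ for $i\in\mathbb Z$, so that $2\sum_i\pi_i=1$. Consider the following countable collection of *blocks* $\beta$, each with data $(f_\beta,s_\beta,E_\beta)$:

- for $\beta=(j,k,i,\pm)$, let $f_\beta=\pi_iw_jB_{j,k}$, $s_\beta=\xi_{j,k}$ and $E_\beta=\{t\in[iL,(i+1)L]:\pm2^j(t-x_{j,k})\ge5m\}$;
- for $\beta=(j,k)$, let $f_\beta=\kappa\tilde w_jD_{j,k}$, $s_\beta=\zeta_{j,k}$ and $E_\beta=\emptyset$.

Apply Lemma III.9 to each block, with tolerances satisfying $\sum_\beta\varepsilon_\beta(1+\|f_\beta\|_{\mathcal C})\le1/(12C_0)$. With the resulting vectors set
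$$\mathrm A_\beta(u)=N_\beta^{-1}\sum_\nu|\langle\phi_{\beta,\nu},u\rangle|,\qquad\mathrm R_1=\sum_\beta\mathrm A_\beta .$$
Then $\mathrm R_1(g_t)\le\sum_\beta(|f_\beta(t)|+\varepsilon_\beta)<\infty$.

*Step 2: Two auxiliary sequences.* Let $b_{j,k}$ be six times the mean of the vectors in block $(j,k,0,+)$. Then
$$\sum_{j,k}\|\mathbf Gb_{j,k}-w_jB_{j,k}\|_{\mathcal C}\le\frac1{2C_0},\qquad\sum_{j,k}|\langle b_{j,k},h\rangle|\le6\mathrm R_1(h).\tag{III.7}$$
By Lemma II.3, the operator $f\mapsto\sum y_{j,k}(f)\mathbf Gb_{j,k}$ differs from the identity of $\mathcal C$ by at most $1/2$. So every $\mathbf G\phi$ has an expansion $\sum y_{j,k}\mathbf Gb_{j,k}$ with $|y_{j,k}|\le2C_0\|\mathbf G\phi\|_{\mathcal C}$. It converges absolutely and locally uniformly, since $\sum2^jw_j<\infty$.

Let $(\phi^i)_{i\ge1}$ run through a countable dense subset of $\mathcal U$, taking each value infinitely often. Subtract from $\phi^i$ a finite part $\sum y_{j,k}b_{j,k}$ of its expansion, so large that the remainder $z_i$ satisfies $|\langle z_i,g_t\rangle|\le i^{-3/2}$ for $|t|\le i$.

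Next, the spaces $\operatorname{Span}\{g_{k2^{-p}}:|k|\le p2^p\}$ are nested and have dimension $O(p2^p)$. By linear interpolation, the $p$-th space approximates $g_t$ within $4^{-p}\|g''\|$ for $|t|\le p$. Their union is dense because $\hat g\ne0$ almost everywhere. The Gram–Schmidt process therefore gives an orthonormal basis $(e_i)_{i\geq1}$ with $|\langle e_i,g_t\rangle|\le C_ti^{-3/2}$.

*Step 3: Completing the frame.* Fix $0<\theta\le1/2$ and put
$$\theta_i=\frac{\theta}{\log(i+2)},\qquad\ell_i=i^{-5/4}\sum_{p\ge1}\theta_i^{\,p}e_p .$$
Then $\sum\|\ell_i\|\le C\theta$. Let $\mathrm R_2$ be the analysis penalty of the vectors $\ell_i\pm e_i$ and $\ell_i\pm z_i$, and put $\mathrm R=\mathrm R_1+\mathrm R_2$.

Fix $t$, and let $p$ be the first index with $\langle e_p,g_t\rangle\ne0$. For large $i$ we have $|\langle\ell_i,g_t\rangle|\ge c_ti^{-5/4}\theta_i^{\,p}$, which exceeds both $|\langle e_i,g_t\rangle|$ and $|\langle z_i,g_t\rangle|$. The four coefficients of $g_t$ with index $i$ then have the same sign, and the four vectors sum to $4\ell_i$. Hence $\mathrm R_2(g_t)<\infty$, and there is $\eta'\in\mathcal U$, depending on $t$, with
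$$\mathrm R_2(g_t+h)-\mathrm R_2(g_t)\ge\langle\eta',h\rangle\qquad(h\in\mathcal U).\tag{III.8}$$

The vectors $\ell_i\pm e_i$ form a frame with bounds $2$ and $2+2\sum\|\ell_i\|^2$. Replace each of the other vectors $\phi$ occurring in $\mathrm R$ by $M$ copies of $\phi/M$, with $M$ depending on $\phi$. This leaves $\mathrm R$ unchanged and makes the sum of their squared norms as small as we like. So $\mathrm R$ is the analysis penalty of a frame, and the ratio of its bounds can be made arbitrarily close to one.

*Step 4: Representing perturbations.* Let $\mathrm R(h)<\infty$. Then $\langle z_i,h\rangle\to0$. By the definition of $z_i$ and (III.7),
$$|\langle\phi,h\rangle|\le12C_0\mathrm R_1(h)\|\mathbf G\phi\|_{\mathcal C}$$
for $\phi$ in a dense set, and hence for all $\phi$. So there is a unique $\mu\in\mathcal C_0^*$ with $\mu(\mathbf G\phi)=\langle\phi,h\rangle$. It satisfies $\|h\|\le\|\mathbf G\|\|\mu\|_*$, and it is summable by (III.7).

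Call a seminorm *negligible* if it has the form $\mathcal N(\mu)=\sum_l|\mu(f_l)|$ with $f_l\in\mathcal C_0$ and $\sum\|f_l\|_{\mathcal C}<\infty$. For injective $\mathbf K$, the space $\mathbf G(\operatorname{Ran}\mathbf K^T)$ is dense in $\mathcal C_0$, and $\mu(\mathbf G\mathbf K^Tv)=\langle v,\mathbf Kh\rangle$. Approximating finitely many $f_l$ from this space and bounding the rest by their norms gives, for every $\varepsilon>0$,
$$\mathcal N(\mu)\le\varepsilon\|\mu\|_*+C_\varepsilon\|\mathbf Kh\|.\tag{III.9}$$

*Step 5: The estimate.* Fix $i\in\mathbb Z$ and $t\in[iL,(i+1)L]$, and let $h,\mu$ be as in Step 4. Put
$$\mathcal N_\beta(\mu)=\varepsilon_\beta|\mu(f_\beta)|+N_\beta^{-1}\sum_\nu|\mu(\mathbf G\phi_{\beta,\nu}-f_\beta)| .$$
If $|t|\le1/\varepsilon_\beta$, then
$$\mathrm A_\beta(g_t+h)-\mathrm A_\beta(g_t)\ge s_\beta(t)\mu(f_\beta)+\mathbf 1_{E_\beta}(t)\big(1-|s_\beta(t)|\big)|\mu(f_\beta)|-\mathcal N_\beta(\mu).$$
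For $t\in E_\beta$ this holds because $\mathrm A_\beta(g_t)=0$. For other $t$ it follows from (II.1) and Item 2 of Lemma III.9. Only finitely many blocks have $|t|>1/\varepsilon_\beta$. For these, the left side is at least $-\mathrm A_\beta(h)$, so the inequality holds after adding $2|\mu(f_\beta)|$ to $\mathcal N_\beta$. The sum of all $\mathcal N_\beta$ is negligible.

If $(j,k)$ is far from $t$, then $t\in E_\beta$ for one of the blocks $(j,k,i,\pm)$. Sum over all blocks and use Lemma III.1 and (III.8), noting that $\langle\eta',h\rangle=\mu(\mathbf G\eta')$. Together with Lemma II.3 this yields
$$\mathrm R(g_t+h)-\mathrm R(g_t)\ge3\kappa\pi_i\sum_{\rm far}w_j|\mu(B_{j,k})|-\mathcal N(\mu)\ge c\|\mu\|_*-\mathcal N'(\mu).$$
Here $c>0$ and the negligible seminorms $\mathcal N,\mathcal N'$ depend on $t$ but not on $h$. Now (III.9) with $\varepsilon=c/2$ gives (II.2) at $g_t$. So every translate of $g$ is stable. ■

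## IV. Conclusion

A countable frame cannot make sparsity translation invariant, but it can make the linear error estimate so. This requires both redundancy and the analysis form of the prior, which gives one precise sense to the preference for that prior expressed in [1, Sec. I-C]. For splines of degree at least two, two wavelet generators suffice. For signals with $\hat g\ne0$ almost everywhere, Assumption III.3 is the exact condition.

Our constants depend on the signal and the operator, and we have not estimated them. The frames of Theorem III.4, unlike $\mathcal W$, come from an existence argument and contain vectors of arbitrarily small norm. We do not know whether Assumption III.3, which is always necessary, remains sufficient when $\hat g$ vanishes on a set of positive measure.

## References

[1] M. Haltmeier, "Stable signal reconstruction via ℓ¹-minimization in redundant, non-tight frames," *IEEE Trans. Signal Process.*, vol. 61, 2013.

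[2] M. Grasmair, M. Haltmeier, and O. Scherzer, "Necessary and sufficient conditions for linear convergence of ℓ¹-regularization," *Comm. Pure Appl. Math.*, vol. 64, 2011.

[3] J. Flemming and D. Gerth, "Injectivity and weak*-to-weak continuity suffice for convergence rates in ℓ¹-regularization," *J. Inverse Ill-Posed Probl.*, vol. 26, 2018.

[4] M. Grasmair, "Linear convergence rates for Tikhonov regularization with positively homogeneous functionals," *Inverse Probl.*, vol. 27, 2011.

[5] S. Vaiter, G. Peyré, C. Dossal, and J. Fadili, "Robust sparse analysis regularization," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] H. Zhang, M. Yan, and W. Yin, "One condition for solution uniqueness and robustness of both ℓ1-synthesis and ℓ1-analysis minimizations," *Adv. Comput. Math.*, vol. 42, 2016.

[7] J. Fadili, T. T. A. Nghia, and T. T. T. Tran, "Sharp, strong and unique minimizers for low complexity robust recovery," *Inf. Inference*, vol. 12, 2023.

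[8] S. Nam, M. E. Davies, M. Elad, and R. Gribonval, "The cosparse analysis model and algorithms," *Appl. Comput. Harmon. Anal.*, vol. 34, 2013.

[9] M. Burger, J. Flemming, and B. Hofmann, "Convergence rates in ℓ¹-regularization if the sparsity assumption fails," *Inverse Probl.*, vol. 29, 2013.

[10] P. Miller and T. Hohage, "Maximal spaces for approximation rates in ℓ¹-regularization," *Numer. Math.*, vol. 149, 2021.

[11] Y. Chi, L. L. Scharf, A. Pezeshki, and A. R. Calderbank, "Sensitivity to basis mismatch in compressed sensing," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[12] E. J. Candès and C. Fernandez-Granda, "Super-resolution from noisy data," *J. Fourier Anal. Appl.*, vol. 19, 2013.

[13] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, vol. 15, 2015.

[14] M. Unser, J. Fageot, and J. P. Ward, "Splines are universal solutions of linear inverse problems with generalized TV regularization," *SIAM Rev.*, vol. 59, 2017.

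[15] D. L. Donoho, "Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition," *Appl. Comput. Harmon. Anal.*, vol. 2, 1995.

[16] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[17] H. Dym and H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press, 1976.

[18] L. D. Pitt, "On problems of trigonometrical approximation from the theory of stationary Gaussian processes," *J. Multivariate Anal.*, vol. 2, 1972.

[19] A. Borichev and M. Sodin, "Weighted exponential approximation and non-classical orthogonal spectral measures," *Adv. Math.*, vol. 226, 2011.

[20] R. E. A. C. Paley and N. Wiener, *Fourier Transforms in the Complex Domain*. Amer. Math. Soc., 1934.
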